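# A conditioning barrier for convex truncated estimation in functional regression with analytic predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a truncated functional regression model, the coefficient function vanishes after an unknown time $\delta_0\in(0,1)$. Convex penalties such as the nested group lasso are used to estimate the function and this time together. This approach is shown to break down in the linear model for a class of very smooth predictors that includes the squared exponential covariance. After an arbitrarily small smooth random perturbation of any truncated coefficient function, well-conditioned convex penalties produce no fit of moderate norm that vanishes on a prescribed final interval. This holds with probability tending to one, simultaneously over finitely many tuning parameters whose sum tends to zero at most polynomially fast. The adaptive estimator of Liu, Divani and Petersen also fails. With $(\log n)^a$ knots, $a\ge3$, smoothing parameter at least $1/n$, and both tuning parameters at most $n^{-\tau}$, it asymptotically overshoots $\delta_0$ by at least any prescribed amount below $\tau^2(1-\delta_0)$. Conversely, a norm-constrained nested group lasso with geometric weights is consistent for every injective covariance, under moment conditions, in linear models and in generalized linear models with bounded predictors. For the smooth predictors considered, it gives a lower confidence bound for $\delta_0$ that is rate-optimal when the coefficient function vanishes to finite order.

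*Keywords:* Functional data analysis; Functional generalized linear models; Nested group lasso; Truncation point; Convex regularization

## 1. Introduction

When a curve is used to predict an outcome, one often wants to know for how long the curve matters. In a functional generalized linear model with canonical link, the response $Y$ given the predictor $X\in L^2[0,1]$ has density

$$c(y)\exp\{y\theta_0-b(\theta_0)\},\qquad \theta_0=\alpha_0+\int_0^1\beta_0(x)X(x)\,dx. \tag{1}$$

The quantity of interest is the truncation point $\delta_0$, the smallest time after which $\beta_0$ is zero.

For the linear model, Hall and Hooker (2016) penalized the truncation point itself, and Guan et al. (2020) used a nested group bridge penalty. Both criteria are nonconvex. Liu et al. (2022) obtained a convex criterion for (1) by combining B-splines, a nested group lasso (Zhao et al., 2009; Yan and Bien, 2017) and adaptive weights. They proved that the resulting estimator of $\delta_0$ is consistent. Their assumptions include a polynomial lower bound on the eigenvalues of the design, which excludes standard models for smooth curves such as the squared exponential covariance. It is natural to ask whether this restriction belongs to the proof or to the method.

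Finite-dimensional theory suggests that it belongs to the proof. Selection by a lasso-type penalty requires an irrepresentable condition (Zhao and Yu, 2006; Lee et al., 2015), but adaptive weights remove this requirement (Zou, 2006). The limitations of general convex penalties established by Bellec (2017) and Celentano and Montanari (2022) concern prediction and estimation error, and do not address truncation.

In this paper, we show that the method itself fails for sufficiently smooth predictors, and we identify the cause.

- Theorem 1 is a barrier in the linear model. It applies to all convex penalties whose size exceeds their curvature by less than a small exponential in the effective dimension, and it holds along the tuning path.
- Theorem 2 shows that the estimator of Liu et al. (2022), including its adaptive weights, is inconsistent for $\delta_0$ over a polynomial range of tuning parameters when the number of knots grows slowly.
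- Theorems 3 and 4 show that convexity alone is not responsible. Geometric weights restore consistency and, for these smooth predictors, give a rate-optimal lower confidence bound.

The mechanism is as follows. An analytic predictor reveals only the first $k$ polynomial moments of $\beta_0$, where $k$ grows slowly. A polynomial of degree $k$ that is bounded on $[0,t]$ oscillates near $x$ with frequency at most about $k/\sqrt{x(t-x)}$, which decreases with $t$. Hence some oscillations inside $(0,\delta_0)$ can be imitated by an exponentially small function on $[0,1]$, but by no small function on $[0,t]$. A truncated fit has to reproduce such an oscillation and pay for it through the curvature of the penalty. An untruncated fit avoids this at an exponentially small cost.

The tools are classical. The wave packets come from analytic microlocal analysis (Martinez, 2002), and the comparison of two fits uses monotonicity of subgradients. Platte et al. (2011) found a related conflict between accuracy and conditioning in approximation from equispaced samples. Optimal change-point estimation in polynomially ill-posed problems was studied by Goldenshluger et al. (2006), and our use of one-sided confidence statements follows Donoho (1988).

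Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Write $\|\cdot\|_I$ for the norm of $L^2(I)$, omitting $I=[0,1]$, and put $\|g\|_X^2=E\langle X,g\rangle^2$. Let $V_t$ be the subspace of functions that vanish on $(t,1]$, and let $\delta(\beta)=\min\{t:\beta\in V_t\}$. For a fixed $m\ge0$, $H$ denotes the Sobolev space $H^m[0,1]$. The loss is

$$l_n(\alpha,\beta)=\frac1n\sum_{i=1}^n\{b(\theta_i)-Y_i\theta_i\},\qquad \theta_i=\alpha+\langle X_i,\beta\rangle .$$

By the *linear model* we mean that $b(\theta)=\theta^2/2$ and $Y=\theta_0+e$, where $e$ is independent of $X$ and has mean zero and finite variance.

### 2.1. The adaptive nested group lasso

Let $S$ be the space of splines of order $q>m$ with $K$ equally spaced interior knots $t_1,\dots,t_K$, and set $t_0=0$. If $\beta\in S$ has B-spline coefficients $\eta$, put $|\eta|_j=(\sum_{l>j}\eta_l^2)^{1/2}$. The pilot estimator $\bar\beta$, with coefficients $\bar\eta$, minimizes $l_n+\frac12\lambda_s\|\beta^{(m)}\|^2$ over $\mathbb R\times S$. The estimator of Liu et al. (2022) minimizes

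$$l_n(\alpha,\beta)+\frac{\lambda_s}{2}\|\beta^{(m)}\|^2+\lambda_t\sum_{j=0}^K\hat w_j|\eta|_j,\qquad \hat w_j=|\bar\eta|_j^{-2}. \tag{2}$$

For this and every other estimator, $\hat\delta=\delta(\hat\beta)$.

### 2.2. General convex penalties

Let $S$ be either $H$ or the spline space with a nonrandom $K\ge(\log n)^3$. Let $P_1,\dots,P_p$ be convex functions on $S$, normalized so that $0\le P_i(\beta)\le1+\|\beta\|_H^2$. They may depend on $n$, on the law of $X$, and in a Borel manner on $X_1,\dots,X_n$. For $\lambda\in[0,\infty)^p$, put $|\lambda|=\sum_i\lambda_i$. A *fit* is any

$$(\hat\alpha,\hat\beta)\in\operatorname*{argmin}_{\mathbb R\times S}\{l_n(\alpha,\beta)+P_\lambda(\beta)\},\qquad P_\lambda=\sum_{i=1}^p\lambda_iP_i. \tag{3}$$

A penalty $P$ has *curvature* $\mu$ if $P(\beta)-\frac\mu2\|\beta^{(r)}\|^2$ is convex for some $r\in\{0,\dots,m\}$. The ratio of $|\lambda|$ to the curvature plays the role of a condition number.

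The nested group lasso supplies curvature of its own. If $\hat\eta\neq0$, then

$$|\eta|_0\le\frac{|\eta|_0^2}{2|\hat\eta|_0}+\frac{|\hat\eta|_0}2, \tag{4}$$

with equality at $\hat\eta$. A minimizer therefore remains a minimizer when the first group norm is replaced by this quadratic. With nonrandom weights $w_j$, a solution with $\|\hat\beta\|\asymp1$ is thus a fit (3) with $p=3$. Its condition number is $O(\sum_jw_j/w_0)$, whatever the ratio $\lambda_t/\lambda_s$.

### 2.3. Geometric weights

Let $\Theta(R)=\{(\alpha,\beta):|\alpha|\le R,\ \|\beta\|\le R\}$. For an integer $K$ and a ratio $Q\ge2$, consider the convex program

$$\text{minimize }\sum_{j=0}^{K-1}Q^j\|\beta\|_{[j/K,1]}\ \text{ over }\Theta(2R),\quad\text{subject to }\ l_n(\alpha,\beta)\le\min_{\Theta(2R)}l_n+n^{-1/3}. \tag{5}$$

By Lagrange duality, a nonzero solution is a nested group lasso estimate with a ridge term. Its tuning is chosen from the data by a discrepancy principle (Morozov, 1966).

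## 3. Asymptotic properties

Let $\mathcal Fg(\omega)=\int_0^1g(x)e^{i\omega x}dx$. Put $W_s(\omega)=\exp(-|\omega|^s)$ for $s<\infty$, and $W_\infty=1_{[-1,1]}$. We use the following assumptions.

**(A1)** $EX=0$, $E\|X\|^2<\infty$, and $E\langle X,g\rangle^4\le C\|g\|_X^4$ for all $g$.

**(A2)** For some $s\in[1,\infty]$ and $c_0,C_0>0$, every $g\in L^2[0,1]$ satisfies

$$c_0\int|\mathcal Fg(\omega)|^2W_s(C_0\omega)\,d\omega\le\|g\|_X^2\le C_0\int|\mathcal Fg(\omega)|^2W_s(c_0\omega)\,d\omega .$$

**(A3)** Model (1) holds with $b\in C^2(\mathbb R)$ and $b''>0$. Either $\|X\|$ is bounded almost surely or $b(\theta)=\theta^2/2$.

Assumption (A1) holds for centered Gaussian predictors, and for predictors whose standardized principal component scores are independent and uniformly bounded. Assumption (A2) does not require stationarity. It covers the Cauchy covariance ($s=1$), the squared exponential covariance ($s=2$) and the sinc covariance ($s=\infty$). It implies that the covariance operator is injective, so $\delta_0$ is identifiable.

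For small $\mu$, define the effective dimension

$$d(\mu)=\begin{cases}\log(1/\mu),&s=1,\\ \log(1/\mu)/\log\log(1/\mu),&s>1,\end{cases}\qquad d_n=d(1/n).$$

A fit (3) is *$\varepsilon$-regular* if $P_\lambda$ has curvature $|\lambda|e^{-\varepsilon d(|\lambda|)}$ and $\|\hat\beta\|_H\le e^{\varepsilon d(|\lambda|)}$. When $|\lambda|$ is a negative power of $n$, this allows the condition number and the norm to grow like any power of $\log n$.

Fix any $\beta_*\in L^2[0,1]$ with $\delta(\beta_*)=\delta_0\in(0,1)$. A *smooth perturbation* is a random $C^\infty$ function $U$ supported in a fixed compact subinterval of $(0,\delta_0)$. It does not depend on $n$ and is independent of the predictors and errors. In Theorems 1 and 2 the true coefficient is $\beta_0=\beta_*+U$, whose truncation point is still $\delta_0$. In both theorems $U$ can be taken arbitrarily small in any given $C^r$ norm, and probabilities refer to $U$ and the data jointly.

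**Theorem 1.** *Consider the linear model under (A1) and (A2). Fix $p$, $m$, $B>0$ and a sequence $\bar\lambda_n\to0$.*

*(a) Let $s>1$. For every $t<1$ and $\gamma>0$, there are $\varepsilon>0$ and a smooth perturbation $U$ with the following property. For any penalties as in Section 2.2, with probability tending to one, all $\varepsilon$-regular fits with $n^{-B}\le|\lambda|\le\bar\lambda_n$ satisfy*

$$\|\hat\beta\|_{[t,1]}\ge e^{-\gamma d(|\lambda|)},\qquad\text{and hence}\qquad\hat\delta>t.$$

*(b) Let $s=1$. There are $t>\delta_0$, $\varepsilon>0$ and a smooth perturbation $U$ such that, for any such penalties, all these fits satisfy $\hat\delta>t$ with probability tending to one.*

The conclusion is simultaneous in $\lambda$, so it covers selection among these fits by BIC, by cross-validation or by an oracle. It does not directly cover (2), whose weights depend on the responses. The next theorem does, and it assumes nothing about the weights or the norm of the fit.

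**Theorem 2.** *Consider the linear model under (A1) and (A2), with $s>1$. Suppose that $K\ge(\log n)^3$ and $\log K=o(d_n)$. Let $0<\tau\le1$ and*

$$t<\delta_0+\tau^2(1-\delta_0).$$

*There is a smooth perturbation $U$ such that, with probability tending to one, the estimator (2) satisfies $\hat\delta>t$ simultaneously for all $\lambda_s\in[n^{-1},n^{-\tau}]$ and $\lambda_t\in[0,n^{-\tau}]$.*

By Fatou's lemma, for almost every realization of $U$, the conditional probability that this conclusion fails has limit inferior zero. Taking $t>\delta_0$, no rule for choosing the tuning parameters in this range is consistent at those fixed coefficient functions. There is no conflict with the theorems of Liu et al. (2022), since their eigenvalue condition fails under (A2).

We next show that steep weights cross the barrier.

**Theorem 3.** *Assume (A1) and (A3), and let $\hat\beta$ solve (5) with $Q\ge n$. With probability tending to one, uniformly over $(\alpha_0,\beta_0)\in\Theta(R)$,*

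$$\hat\delta\le\delta_0+1/K,\qquad\|\hat\beta-\beta_0\|_X\le Cn^{-1/6}.$$

*If the covariance operator is injective and $K\to\infty$, then $\hat\delta\to\delta_0$ in probability at each such parameter. If also (A2) holds, $K\ge3$ and $\log K=o(\log\log n)$, the same conclusions hold with $Q=K^{C'd_n}$ for a sufficiently large constant $C'$.*

No irrepresentable condition is needed. In the last case the logarithm of the range of the weights is $O(d_nK\log K)$, and $K$ may diverge arbitrarily slowly. At polynomial tuning levels, Theorem 1 applies to fits of moderate norm when this logarithm is $o(d_n)$. The transition for the nested group lasso therefore occurs on the scale $d_n$.

**Theorem 4.** *Assume (A1)–(A3), and let $h_n=(\log d_n/d_n)^2$.*

*(a) Take $Q\ge n$ and $K\ge(\log n)^2$ in (5). Then $\hat\delta-1/K$ is a lower confidence bound for $\delta_0$ whose coverage tends to one uniformly over $\Theta(R)$. Suppose that $(\alpha_0,\beta_0)\in\Theta(R)$ and that, on a left neighborhood of $\delta_0>0$, the function $\beta_0$ has constant sign and $|\beta_0(x)|\ge c(\delta_0-x)^\sigma$ for some $c>0$ and $\sigma\ge0$. Then $P(\hat\delta-1/K\ge\delta_0-Ch_n)\to1$ for some $C$.*

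*(b) Let $L_n$ be any statistic with $\liminf_n\inf_{\Theta(R)}P\{L_n\le\delta(\beta)\}\ge1-\epsilon$. At every parameter in $\Theta(R)$ for which $\beta_0$ is bounded and $0<\|\beta_0\|<R$, there is $c>0$ such that $\liminf_nP(L_n\le\delta_0-ch_n)\ge1-\epsilon$.*

The program in part (a) uses neither $s$ nor $\sigma$.

## 4. Discussion

For the predictors in (A2), the success of convex truncation depends on the conditioning of the penalty. Adaptive weights do not repair (2) when $s>1$ because the pilot is itself a well-conditioned fit. Its tail is not exponentially small, so the weights it produces are not steep enough.

The results have several limits. The barrier is proved for the linear model, and Theorem 2 does not cover polynomially many knots. Penalties without curvature are covered only through an accompanying quadratic term, and nonconvex penalties are not covered. Since $d_n$ grows slowly, the theorems do not say at what sample size the overshoot becomes visible. Finally, (5) shows what a convex program can achieve, but its weights are numerically extreme and its prediction rate is not claimed to be optimal.

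## Appendix A. Proofs

Constants $c,C>0$ do not depend on $n$ or $k$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, and $\Pi_k$ the projection onto $\mathcal P_k$ in $L^2[0,1]$. Let $G_t$ be the Green function of $\mathbb C\setminus[0,t]$ with pole at infinity. It satisfies

$$G_t(x)=\operatorname{arccosh}(2x/t-1)\le2\sqrt{x/t-1}\quad(x\ge t),\qquad G_t(x+iy)=\frac{|y|}{\sqrt{x(t-x)}}+O(y^2),$$

the second relation holding locally uniformly in $x\in(0,t)$. For $f\in\mathcal P_k$, we use the Nikolskii, Bernstein–Walsh and Markov inequalities (DeVore and Lorentz, 1993; Ransford, 1995):

$$\sup_{[0,t]}|f|\le\frac{k+1}{\sqrt t}\|f\|_{[0,t]},\qquad|f(\zeta)|\le e^{kG_t(\zeta)}\sup_{[0,t]}|f|,\qquad\|f'\|_{[0,t]}\le\frac{Ck^2}t\|f\|_{[0,t]}. \tag{6}$$

Events that assert the existence of a fit are projections of Borel sets, and so are universally measurable.

### A.1. Polynomial moments

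**Lemma 1.** *Assume (A2), and put $\Lambda(k)=(1-1/s)k\log k$. The following hold for large $k$.*

*(i) If $g\perp\mathcal P_k$, then $\|g\|_X\le e^{-ck}\|g\|$. If moreover $s>1$, then $\|g\|_X\le e^{-\Lambda(k)+Ck}\|g\|$.*

*(ii) For each $M>0$ there is $C_M$ such that $\|\Pi_kg\|\le e^{\Lambda(k)+C_Mk}\|g\|_X+e^{-Mk}\|g\|$ for all $g$.*

*Proof.* (i) Expanding $e^{i\omega x}$ about $x=1/2$ gives $|\mathcal Fg(\omega)|\le\|g\|\min\{1,(e|\omega|/2k)^k\}$. For the first claim, split the upper integral in (A2) at $|\omega|=k/2$. For the second, use $\int\omega^{2k}W_s(c_0\omega)d\omega\le C^kk^{2k/s}$.

(ii) Take $f\in\mathcal P_k$ with $\|f\|=1$, and $0<\theta\le1/4$. By (6), the analytic function

$$F(w)=(1+w)^{-1}f\big(\log(1+w)/(i\theta)\big)$$

is bounded by $(C/\theta)^k$ on $|w|\le1/2$. Its $j$th Taylor coefficient is therefore at most $2^j(C/\theta)^k$ in modulus. For $x\in[0,1]$ we have $f(x)=e^{i\theta x}F(e^{i\theta x}-1)$ and $|e^{i\theta x}-1|\le\theta$. Keeping the first $2k$ Taylor terms gives

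$$\Big|f(x)-\sum_{l=1}^{2k}c_le^{il\theta x}\Big|\le(C\theta)^k,\qquad\sum_l|c_l|\le(C/\theta)^k.$$

Hence $|\langle g,f\rangle|\le(C/\theta)^k\sum_{l=1}^{2k}|\mathcal Fg(l\theta)|+(C\theta)^k\|g\|$.

Average over $\theta\in[\theta_1/2,\theta_1]$, where $\theta_1=c_1k^{1/s-1}$ and $c_1\le1/4$ satisfies $Cc_1\le e^{-M}$ and $2C_0c_1\le1$. On $[0,2k\theta_1]$ we have $W_s(C_0\omega)\ge e^{-k}$. By Cauchy–Schwarz and (A2), the average of each $|\mathcal Fg(l\theta)|$ is at most $C\theta_1^{-1/2}e^{k/2}\|g\|_X$. This proves (ii). ∎

Let $\mathbf Xg=(\langle X_i-\bar X,g\rangle)_{i\le n}$. Write $\langle\cdot,\cdot\rangle_n$ for $n^{-1}$ times the Euclidean inner product, and abbreviate $\langle\mathbf Xg,\mathbf Xh\rangle_n$ to $\langle g,h\rangle_n$. In the linear model, minimizing $l_n$ over $\alpha$ leaves $\frac12\|\mathbf Y-\mathbf X\beta\|_n^2$, up to a constant.

**Lemma 2.** *Assume (A1) and (A2), and fix $A\ge2$. There is an event $\Omega_n$ of probability tending to one on which, for all $g$,*

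$$\|g\|_n\le2\|g\|_X+n^{-A}\|g\|,\qquad\|g\|_X\le2\|g\|_n+n^{-A}\|g\|, \tag{7}$$

$$\|g\|\le C(\|g\|_n+\|g^{(m)}\|)\qquad(g\in H). \tag{8}$$

*The first bound also holds without centering. In the linear model we may further require that, with $\omega_n^2=(\log n)^3/n$,*

$$|\langle\mathbf e,\mathbf Xg\rangle_n|\le\omega_n\|g\|_n+n^{-2}\|g\|. \tag{9}$$

*The event depends only on the predictors and errors.*

*Proof.* Let $\ell=\lceil\log^2n\rceil$, and choose a basis of $\mathcal P_\ell$ that is orthonormal for $\|\cdot\|_X$. By (A1), the empirical second moment matrix differs from the identity by $O_p(\ell/\sqrt n)$ in Frobenius norm. The empirical mean vector is $O_p(\sqrt{\ell/n})$. So both empirical norms are within a factor of two of $\|\cdot\|_X$ on $\mathcal P_\ell$.

Applying Lemma 1(i) to the Legendre polynomials gives $E\|(I-\Pi_\ell)X\|^2\le e^{-c\ell}$. By Markov's inequality, all three norms of $(I-\Pi_\ell)g$ are at most $e^{-c\ell/4}\|g\|$ with probability tending to one. This gives (7).

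For (8), write $g$ as a polynomial of degree less than $m$ plus a remainder of norm at most $\|g^{(m)}\|$. On these polynomials $\|\cdot\|$ and $\|\cdot\|_X$ are equivalent. For (9), note that the projection of $\mathbf e$ onto $\mathbf X\mathcal P_\ell$ has expected squared norm $O(\ell/n)$, and that $\|\mathbf e\|_n=O_p(1)$. ∎

**Lemma 3.** *Fix $t^*\in(0,1]$, let $S$ be as in Section 2.2, and put $S^*=S\cap V_{t^*}$. Let $\Pi_k^*$ be the projection onto $\mathcal P_k$ in $L^2[0,t^*]$. If $2\le k=O(\log n)$ and $n$ is large, each $g\in V_{t^*}$ has a companion $\tilde g\in S^*$ with*

$$g-\tilde g\perp\mathcal P_k,\qquad\|\tilde g\|_H\le k^C\|\Pi_k^*g\|_{[0,t^*]}.$$

*Proof.* Let $\chi$ be a smooth cutoff at scale $h=c_1k^{-2}$, equal to one on $[0,t^*-2h]$ and to zero after $t^*-h$. By (6), for small $c_1$ and all $f\in\mathcal P_k$ with $\|f\|_{[0,t^*]}=1$,

$$\|f-\chi f\|_{[0,t^*]}\le1/4,\qquad\|(\chi f)'\|\le Ck^2,\qquad\|\chi f\|_H\le k^C.$$

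Let $\mathcal Q$ be the identity if $S=H$, and otherwise a local spline quasi-interpolant. The latter is bounded on $H$, satisfies $\|v-\mathcal Qv\|\le C\|v'\|/K$, and enlarges supports by $O(1/K)$ (Schumaker, 2007, Chapter 6).

Since $K/k^2\to\infty$, the map $Tf=\mathcal Q(\chi f)$ takes values in $S^*$ and satisfies $\|f-Tf\|_{[0,t^*]}\le\frac12\|f\|_{[0,t^*]}$. Thus $\Pi_k^*T$ has an inverse on $\mathcal P_k$ of norm at most two. Take $\tilde g=T(\Pi_k^*T)^{-1}\Pi_k^*g$. ∎

Put $M=G_{\delta_0}(1)+1$. Given $\rho>1$, say that $k$ *matches* the level $\mu$ if

$$\|\Pi_kg\|\le e^{-Mk}(\mu^{-1/2}\|g\|_X+\|g\|)\quad\text{for all }g, \tag{10}$$

$$\|g\|_X\le e^{-k}\mu^{1/2}\|g\|\quad\text{for all }g\perp\mathcal P_{\lceil\rho k\rceil}. \tag{11}$$

For small $\mu_0$, let $k(\mu_0)$ be the largest $k$ with $\Lambda(k)+(C_M+M)k\le\frac12\log(1/\mu_0)$. It does not depend on $\rho$, and $k(\mu_0)\asymp d(\mu_0)$. Lemma 1 has two consequences as $\mu_0\to0$.

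- If $s>1$, then $\Lambda(\lceil\rho k\rceil)\sim\rho\Lambda(k)$ and $k=o(\Lambda(k))$. So $k(\mu_0)$ matches every $\mu\in[\mu_0^{\rho'},\mu_0]$, for each fixed $\rho'\in[1,\rho)$.
- If $s=1$, then $k(\mu_0)$ matches $\mu_0$ provided $\rho$ is a sufficiently large constant.

### A.2. Wave packets and a comparison of two fits

**Lemma 4.** *Let $0<x_0<t<t^*\le1$ and $\rho^2(t-x_0)<t^*-x_0$. Choose $\nu$ with*

$$\frac{\rho}{\sqrt{x_0(t^*-x_0)}}<\nu<\frac1{\sqrt{x_0(t-x_0)}},$$

*and put $\psi(x)=e^{-k(x-x_0)^2}\cos\{\nu k(x-x_0)\}$. For large $k$:*

*(i) some $f\in\mathcal P_k$ satisfies $\sup_{[0,t]}|\psi-f|\le e^{-ck}$;*

*(ii) $\|\Pi^*_{\lceil\rho k\rceil}\psi\|_{[0,t^*]}\le e^{-ck}$.*

*Proof.* (i) Consider the ellipse $\zeta=\frac t2\{1+\cos(\varphi+iv)\}$ for a fixed $v>0$. By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), the error of best approximation is at most $2e^{-vk}(e^v-1)^{-1}\max|\psi(\zeta)|$. With $x=\frac t2(1+\cos\varphi)$, we have $\operatorname{Re}\zeta=x+O(v^2)$ and $|\operatorname{Im}\zeta|=\sqrt{x(t-x)}\sinh v$. Therefore

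$$k^{-1}\log|\psi(\zeta)|-v\le-(x-x_0)^2+v\big\{\nu\sqrt{x(t-x)}-1\big\}+Cv^2.$$

The expression in braces is negative near $x_0$, and the first term is negative away from $x_0$. For small $v$, the right side is uniformly negative.

(ii) Let $f\in\mathcal P_{\lceil\rho k\rceil}$ be real with $\|f\|_{[0,t^*]}=1$. It suffices to bound $\int_0^{t^*}f\psi_+$, where $\psi_+(\zeta)=\exp\{-k(\zeta-x_0)^2+i\nu k(\zeta-x_0)\}$. Choose a small $h$ such that $\nu-\rho/\sqrt{x(t^*-x)}\ge c_1>0$ for $|x-x_0|\le h$. The integral outside this interval is at most $e^{-kh^2}$.

Replace the interval by the other three sides of the rectangle of height $y_0$ above it. On these sides, (6) gives

$$|f\psi_+|(x+iy)\le Ck\exp\big[k\{-(x-x_0)^2-c_1y+Cy^2\}\big].$$

For small $y_0$, this is exponentially small on all three sides. ∎

Now fix $\delta_0<t<t^*\le1$ and $\rho>1$ with

$$\rho^2(t-\delta_0)<t^*-\delta_0, \tag{12}$$

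and fix an integer $N$. Choose $N$ distinct points just below $\delta_0$ to which Lemma 4 applies, and let $\psi_1,\dots,\psi_N$ be the corresponding packets. Let $\chi\in C_c^\infty(0,\delta_0)$ equal one near these points. For $a\in[-1,1]^N$, put $u_{k,a}=\chi\sum_ja_j\psi_j$.

**Proposition 1.** *For every sufficiently small $c_*>0$, the following holds on $\Omega_n$ when $A$, $n$ and $k$ are large. Let $k=O(\log n)$ match a level $\mu\ge n^{-B}$, and let $1\le\kappa\le e^{c_*k/8}$. Let $\mathbf y\in\mathbb R^n$, and let $P,P'$ be nonnegative convex functions on $S^*$. Suppose that $\hat\beta$ minimizes*

$$\tfrac12\|\mathbf y+\mathbf Xu_{k,a}-\mathbf X\beta\|_n^2+P(\beta)$$

*over $S^*$, and that $\hat\beta'$ does the same for $(a',P')$. Assume that:*

1. *$P$ has curvature $\mu/\kappa$, and $\|\hat\beta\|,\|\hat\beta'\|\le\kappa$;*
2. *$P(\hat\beta+v)$ and $P'(\hat\beta'+v)$ are at most $\kappa\mu$ for all $v\in S^*$ with $\|v\|_H\le1$;*
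3. *$|P-P'|\le\kappa\mu e^{-c_*k}$ at $\hat\beta$ and at $\hat\beta'$;*
4. *$\|\hat\beta\|_{[t,1]}$ and $\|\hat\beta'\|_{[t,1]}$ are at most $\exp[-\{G_t(1)+c_*\}k]$.*

*Then $\max_j|a_j-a_j'|\le e^{-c_*k/3}$.*

*Proof.* Put $u=u_{k,a'}-u_{k,a}$ and $\Delta=\hat\beta'-\hat\beta$. The cutoff changes each packet by an exponentially small amount. Hence Lemma 4(ii), Lemma 3 in degree $\lceil\rho k\rceil$, (11) and (7) give $\tilde u\in S^*$ with

$$\|\tilde u\|_H\le e^{-c_*k},\qquad\|u-\tilde u\|_n\le\mu^{1/2}e^{-c_*k}. \tag{13}$$

Let $z(v)=\langle\mathbf y+\mathbf Xu_{k,a}-\mathbf X\hat\beta,\mathbf Xv\rangle_n$, and define $z'$ likewise. These are subgradients of $P$ at $\hat\beta$ and of $P'$ at $\hat\beta'$, and

$$(z'-z)(v)=\langle u-\Delta,v\rangle_n.$$

By condition 2, $|z(v)|$ and $|z'(v)|$ are at most $\kappa\mu\|v\|_H$ on $S^*$. Adding the two subgradient inequalities and using conditions 1 and 3 gives, for some $r\le m$,

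$$(z'-z)(\Delta)\ge\frac\mu{2\kappa}\|\Delta^{(r)}\|^2-2\kappa\mu e^{-c_*k}.$$

We can write $\langle u-\Delta,u\rangle_n$ in two ways:

$$\|u-\Delta\|_n^2+(z'-z)(\Delta)=(z'-z)(\tilde u)+\langle u-\Delta,u-\tilde u\rangle_n.$$

The last term is at most $\frac12\|u-\Delta\|_n^2+\frac12\|u-\tilde u\|_n^2$. Together with (13), this yields

$$\mu^{-1/2}\|u-\Delta\|_n+\|\Delta^{(r)}\|\le C\kappa e^{-c_*k/2}. \tag{14}$$

It remains to recover $a'-a$ from (14). Let $f_j$ approximate $\psi_j$ as in Lemma 4(i). By (6), $|f_j|\le2e^{kG_t(1)}\le2e^{(M-1)k}$ on $[0,1]$. Write

$$\langle u,\psi_j\rangle=\langle u-\Delta,f_j\rangle+\langle u-\Delta,\psi_j-f_j\rangle+\langle\Delta,\psi_j\rangle .$$

The first term is $O(\kappa e^{-k})$ by (10), (7) and (14). The second is $O(\kappa e^{-c_*k})$, by Lemma 4(i) on $[0,t]$ and condition 4 on $[t,1]$.

For the third term, split $\Delta$ into its projection onto polynomials of degree less than $r$ and a remainder of norm at most $\|\Delta^{(r)}\|$. The polynomial contributes $O(\kappa e^{-c_*k})$, by Lemma 4(ii) and the decay of $\psi_j$ beyond $t^*$. The remainder is controlled by (14). Thus $|\langle u,\psi_j\rangle|\le C\kappa e^{-c_*k/2}$.

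The packets have distinct centers, so $\langle u,\psi_j\rangle=(a_j'-a_j)\|\psi_j\|^2+O(e^{-c_*k})$, with $\|\psi_j\|^2\asymp k^{-1/2}$. Hence $|a_j-a_j'|\le C\sqrt k\,e^{-3c_*k/8}$, which proves the claim. ∎

The perturbation associated with these packets is

$$U=\sum_{k\ge k_0}u_{k,a^{(k)}},\qquad a^{(k)}\text{ independent and uniform on }[-e^{-\sqrt k},e^{-\sqrt k}]^N. \tag{15}$$

Each derivative of a packet grows polynomially in $k$. The series therefore converges in $C^\infty$, and it is small when $k_0$ is large. For large $k$, any measurable set $E$ of sup-norm diameter at most $e^{-c_*k/3}$ satisfies

$$\Pr(a^{(k)}\in E)\le e^{-Nc_*k/4}. \tag{16}$$

### A.3. Proof of Theorem 1

Divide the tuning range into shells $\mu/e<|\lambda|\le\mu$, where $\mu=e^{-l}$ and $l$ is an integer. On each shell use $k=k(\mu)\asymp d(|\lambda|)$. Take $t^*=1$ and $N=4(p+1)$.

For part (a), call a regular fit *bad*, if its norm on $[t,1]$ is below $e^{-\gamma d(|\lambda|)}$. This threshold is at most $e^{-\gamma_1k}$, where $\gamma_1>0$ does not depend on $t$. Increasing $t$ only strengthens the conclusion, so we may assume $t>\delta_0$ and $G_t(1)\le\gamma_1/2$. Choose $\rho>1$ satisfying (12), and take $c_*\le\gamma_1/2$.

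For part (b), first choose $\rho$ so large that $k(\mu)$ matches $\mu$. Then choose $t>\delta_0$ satisfying (12), and call a regular fit bad if it lies in $V_t$.

In both parts, bad fits satisfy condition 4 of Proposition 1. Let $U$ be given by (15).

Fix a shell and cover it by at most $(2e^{c_*k})^p$ cubes of side $\mu e^{-c_*k}$. Condition on the predictors, the errors and all blocks of $U$ other than $a^{(k)}$, and suppose that $\Omega_n$ holds. Consider two values of $a^{(k)}$, each admitting a bad fit with tuning in this shell and in the same cube. Regularity and the normalization of the $P_i$ give conditions 1–3 with $\kappa=Ce^{C\varepsilon k}$. For instance,

$$|P_\lambda-P_{\lambda'}|(\beta)\le p\mu e^{-c_*k}(1+\|\beta\|_H^2).$$

For small $\varepsilon$ we have $\kappa\le e^{c_*k/8}$, so the two values are within $e^{-c_*k/3}$ of each other. By (16), the conditional probability of a bad fit anywhere in the shell is at most

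$$(2e^{c_*k})^pe^{-(p+1)c_*k}=2^pe^{-c_*k}.$$

Since $k\ge cl/\log l$, these bounds are summable in $l$. The smallest relevant $l$ tends to infinity, which proves the theorem. The perturbation and the bounds depend on $\beta_*$ only through $\delta_0$. ∎

### A.4. Proof of Theorem 2

We use the standard B-spline bounds (Schumaker, 2007)

$$|\eta|_0\asymp\sqrt K\|\beta\|,\qquad|\eta|_j\ge c\sqrt K\|\beta\|_{[t_j,1]},\qquad\|\beta\|_H\le CK^m\|\beta\|.$$

We may assume $t>\delta_0$. Choose $t^*<1$ and $\rho>1/\tau$ satisfying (12). Then $k=k(2n^{-\tau})\asymp d_n$ matches every level in $[n^{-1},2n^{-\tau}]$. In particular, it matches both $\lambda_s$ and $\mu=\lambda_s+\lambda_t$. Note that $K$ and $\log n$ are $e^{o(k)}$, while $e^k=n^{o(1)}$.

Take $N=16$, and let $c_*$ and $U_1$ come from Proposition 1 and (15). Let $\gamma$ be a small multiple of $c_*$, fixed in Step 3. Let $U_2$ be an independent perturbation from Theorem 1(a), applied with $p=1$ at the point $t^*$. Choose its exponent so that the lower bound in that theorem is at least $e^{-\gamma k}$ throughout the range of $\lambda_s$.

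Set $U=U_1+U_2$, taken small enough that $\|U\|_X\le\|\beta_*\|_X/2$. We work on $\Omega_n$. All deterministic bounds below are uniform in $U$ and in the tuning.

*Step 1: the pilot.* Apply Lemma 3 to $\beta_0$, in a degree equal to a large multiple of $\log n$. By Lemma 1(i) and (7), this gives $\beta_S\in S^*$ with $\|\beta_S\|_H\le e^{o(k)}$ and $\|\beta_0-\beta_S\|_n\le\omega_n$.

Let $\beta$ minimize the loss plus a penalty $P$ over $S$, and put $g=\beta-\beta_S$. Comparing $\beta$ with $\beta_S$ and using (9) gives

$$\tfrac14\|g\|_n^2+P(\beta)\le P(\beta_S)+4\omega_n^2+n^{-2}\|g\|. \tag{17}$$

For the pilot, divide by $\lambda_s\in[n^{-1},1]$ and use (8). This gives $\|\bar\beta\|_H\le e^{o(k)}$, so the pilot is a regular fit. Applying Theorem 1 conditionally on $U_1$, with probability tending to one we have

$$\|\bar\beta\|_{[t^*,1]}\ge e^{-\gamma k} \tag{18}$$

for all $\lambda_s$ in the range. It remains to rule out tunings for which both (18) and $\hat\beta\in V_t$ hold.

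*Step 2: the size of the final fit.* For a spline in $S^*$, only groups with $t_j<t^*$ can be nonzero. Under (18), their weights satisfy

$$e^{-o(k)}\le\hat w_j\le e^{2\gamma k}.$$

Apply (17) to (2). The right side is at most $\mu e^{3\gamma k}+n^{-2}\|g\|$. If $\lambda_s\ge\mu/2$, use (8) as before. Otherwise, use $P(\hat\beta)\ge\lambda_t\hat w_0|\hat\eta|_0\ge\mu e^{-o(k)}\|\hat\beta\|$. In either case, $\|\hat\beta\|\le e^{4\gamma k}$.

Then (17) gives $\|\hat\beta-\beta_0\|_n\to0$. By (7), it follows that $\|\hat\beta\|\ge c$.

Using (4), replace the first group norm by $|\eta|_0^2/(2|\hat\eta|_0)$, and call the resulting penalty $P$. If $\hat\beta\in V_t$, it minimizes the corresponding criterion over $S^*$. The preceding bounds give conditions 1 and 2 of Proposition 1 with $\kappa=e^{C\gamma k}$, where $C$ is an absolute constant. The curvature comes from the roughness term if $\lambda_s\ge\mu/2$, and from the new quadratic term otherwise. Condition 4 is immediate.

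*Step 3: stability of the weights.* The quantities $\log\lambda_s$, $\log\mu$ and $\log|\hat\eta|_0$ lie in deterministic intervals of length $O(\log n)$. Partition these intervals with mesh $e^{-c_*k}$, producing $e^{3c_*k+o(k)}$ cells.

Condition on everything except the block $a^{(k)}$ of $U_1$. Consider two values of this block that admit tunings in the same cell, each satisfying (18) and giving a fit in $V_t$. Mark the second by primes, and take $u$ and $\tilde u$ as in (13). Since $k$ matches $\lambda_s$, (13) also holds at that level.

Put $v=\bar\beta'-\bar\beta-\tilde u\in S$. Subtracting the normal equations of the two pilots gives

$$\|v\|_n^2+\lambda_s\|v^{(m)}\|^2=\langle u-\tilde u,v\rangle_n-\lambda_s\langle\tilde u^{(m)},v^{(m)}\rangle-(\lambda_s'-\lambda_s)\langle\bar\beta'^{(m)},v^{(m)}\rangle .$$

By Cauchy–Schwarz, (13) and Step 1,

$$\big(\lambda_s^{-1}\|v\|_n^2+\|v^{(m)}\|^2\big)^{1/2}\le e^{-c_*k+o(k)}.$$

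By (8), $|\bar\eta'-\bar\eta|_0\le e^{-c_*k+o(k)}$. Using (18), we obtain

$$|\hat w_j'-\hat w_j|\le e^{-c_*k+4\gamma k}\qquad(t_j<t^*).$$

Within a cell, $|\lambda_s'-\lambda_s|+|\lambda_t'-\lambda_t|\le C\mu e^{-c_*k}$ and $|\hat\eta'|_0/|\hat\eta|_0=1+O(e^{-c_*k})$. So condition 3 also holds with $\kappa=e^{C\gamma k}$ for an absolute constant $C$. Fix $\gamma$ with $C\gamma\le c_*/8$.

By Proposition 1 and (16), each cell contributes probability at most $e^{-4c_*k}$. The sum over all cells is $e^{-c_*k+o(k)}\to0$. ∎

### A.5. Proof of Theorem 3

We first record a way to move moments to the left. Let $f$ be supported in $[t,t']$, with $t>0$. Represent the functional $\langle f,\cdot\rangle$ on $\mathcal P_k$ in the inner product of $L^2[0,t]$. By (6), this gives $f^\circ\in V_t$ with

$$f-f^\circ\perp\mathcal P_k,\qquad\|f^\circ\|\le(k+1)t^{-1/2}e^{kG_t(t')}\|f\|_{L^1}. \tag{19}$$

Put $\gamma_n=n^{-1/3}$. Uniformly over true parameters in $\Theta(R)$,

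$$E\sup_{\Theta(2R)}|l_n-El_n|\le Cn^{-1/2}.$$

The part of $l_n$ involving $Y$ is linear, and is controlled by a mean of Hilbert space valued variables. For bounded $X$, the other part is controlled by symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12). For quadratic $b$, it is controlled by the Hilbert–Schmidt error of the empirical second moments, since (A1) gives $E\|X\|^4<\infty$.

By (A3), $El_n(\alpha,\beta)-El_n(\alpha_0,\beta_0)\ge c\|\beta-\beta_0\|_X^2$ on $\Theta(2R)$. Hence the following hold with probability tending to one.

- The true parameter satisfies the likelihood constraint with slack $\gamma_n/2$.
- Every feasible $\beta$ satisfies $\|\beta-\beta_0\|_X^2\le C\gamma_n$.
- By Markov's inequality, the root mean squares of the $\|X_i\|$ and of the residuals $Y_i-b'(\theta_i)$ are at most $\log n$ throughout $\Theta(2R)$.

Let $J=\lceil K\delta_0\rceil$. If $J=0$, the true parameter has zero penalty, so $\hat\beta=0$. If $J=K$, the bound on $\hat\delta$ is trivial. Otherwise put $f=\hat\beta1_{(J/K,1]}$, and suppose that $f\ne0$. We choose $v$ equal to $-f$ on $(J/K,1]$ in one of two ways.

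- If $Q\ge n$, take $v=-f$. This includes the last case of the theorem when $s=1$.
- In the last case with $s>1$, take $v=f^\circ-f$ from (19), with $k$ a large multiple of $d_n$. Then $\|v\|\le K^{Cd_n}\|f\|=n^{o(1)}\|f\|$. By Lemmas 1(i) and 2, the uncentered empirical norm of $v$ is at most $n^{-1/2}\|f\|$ with probability tending to one.

In both cases, $\|v\|\le D\|f\|$, and the derivative of $l_n$ in direction $(0,v)$ is at most $D\gamma_n\|f\|$. Here $D=n^{1/3}\log^2n$ in the first case and $D=K^{Cd_n}$ in the second. For large $C'$, we have $D=o(Q)$ in both.

Move from $(\hat\alpha,\hat\beta)$ in the direction

$$(0,v)+T(\alpha_0-\hat\alpha,\beta_0-\hat\beta),\qquad T=4D(1+1/R)\|f\|.$$

If the likelihood constraint is active, convexity bounds its derivative by $D\gamma_n\|f\|-T\gamma_n/2<0$. If the norm constraint is active, its derivative is at most $D\|f\|-TR<0$. The intercept moves toward $\alpha_0$. Small steps are therefore feasible.

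Along this direction, the part of $\hat\beta$ beyond $J/K$ shrinks proportionally. The derivative of the penalty is thus at most

$$-Q^J\|f\|+2Q^{J-1}(D\|f\|+TR).$$

This is negative for large $n$, which contradicts optimality. Hence $\hat\delta\le J/K\le\delta_0+1/K$.

Finally, let $0\le t<\delta_0$. The set $\{\beta\in V_t:\|\beta\|\le2R\}$ is weakly compact and excludes $\beta_0$. If the covariance is injective, its $\|\cdot\|_X$ distance from $\beta_0$ is attained and is positive. So $P(\hat\delta\le t)\to0$. ∎

### A.6. Proof of Theorem 4

(a) Coverage follows from Theorem 3. Put $g=\beta_0-\hat\beta$, and assume without loss of generality that $\beta_0$ is positive near $\delta_0$. Apply Lemma 1(ii) with $M=G_{\delta_0/2}(1)$ and with $k$ a small multiple of $d_n$. Since $\|g\|_X\le Cn^{-1/6}$ with probability tending to one, we obtain $\|\Pi_kg\|\le Ce^{-Mk}$.

Suppose that $\hat\delta\le\delta_0-2h$, where $h=C_1(\log k/k)^2$. Let $f$ be the Chebyshev polynomial of degree $k$ for $[0,\delta_0-2h]$. By (6), $\|f\|\le e^{Mk}$, so $|\langle g,f\rangle|\le C$.

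On the other hand, $|f|\le1$ on $[0,\delta_0-2h]$. It is positive after this interval, and $f\ge\frac12e^{k\sqrt h}$ on $[\delta_0-h,\delta_0]$. Therefore

$$\langle g,f\rangle\ge ch^{\sigma+1}e^{k\sqrt h}-3R.$$

This diverges when $\sqrt{C_1}>2(\sigma+1)$, a contradiction. Since $h\asymp h_n$ and $1/K=O(h_n)$, the claim follows.

(b) Take $k$ to be a multiple of $d_n$ so large that $\|g\|_X\le\|g\|/n$ whenever $g\perp\mathcal P_k$. Put $h=c_1(\log k/k)^2$ and $f=\beta_01_{[\delta_0-h,\delta_0]}$. By (19),

$$\|f^\circ\|\le Chk^{1+C\sqrt{c_1}}\to0$$

for small $c_1$. Hence $\beta_1=\beta_0-f+f^\circ$ has norm below $R$ for large $n$, and $\delta(\beta_1)\le\delta_0-h$.

By (A3), the Kullback–Leibler divergence between the two sample laws is at most $Cn\|\beta_1-\beta_0\|_X^2\to0$. Their total variation distance therefore tends to zero. Coverage at $(\alpha_0,\beta_1)$ now gives $P(L_n\le\delta_0-h)\ge1-\epsilon-o(1)$ at $(\alpha_0,\beta_0)$. ∎
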